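\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\hO}{\widehat{\mathcal{O}}}
\newcommand{\ch}{\mathrm{CH}}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\bf Online Improper Learning with\\ Logarithmically Many Oracle Calls in Total}
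\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often an online learner has to call an offline approximation algorithm. Hazan, Hu, Li and Li obtained $O(\sqrt T)$ regret in dimension $d$ with $O(d\log T)$ calls in each of the $T$ rounds. We obtain the same regret bound with $O(d^3\log T)$ calls \emph{over the whole game}, for every closed convex cone of losses, and we show that $\Omega(\log T)$ calls are necessary. With bandit feedback, $O(d^3\log T)$ calls give regret $O(dT^{2/3})$, and this regret cannot be improved without exponentially many calls in $d$. In particular, there is no efficient black-box reduction with $\widetilde O(\sqrt T)$ bandit regret, which answers a question of the same authors.
\end{abstract}

\section{Introduction}

An algorithm that solves a linear optimization problem offline can be turned into an online learner with $O(\sqrt T)$ regret \citep{KV05}. For problems such as \textsc{Set Cover} or \textsc{Metric TSP}, the available algorithms only approximate the optimum within a factor $\alpha$. The natural goal is then to compete with $\alpha$ times the loss of the best fixed decision.

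\citet{KKL09} showed that this goal can be met with black-box access to the approximation algorithm, at the cost of $O(T)$ calls per round. \citet{G17} lowered the cost to $\widetilde O(\sqrt T)$ calls per round. \citet{HHLL18} lowered it to $O(\log T)$ and extended the problem to improper learning. For bandit feedback all three papers obtain regret $O(T^{2/3})$, and the last one asks whether an efficient algorithm can reach $\widetilde O(\sqrt T)$ with poly-logarithmically many calls per round.

Two questions remain. Does the number of calls have to grow polynomially with $T$ at all? And is $T^{2/3}$ the right bandit rate?

\subsection{Our Results}

We answer both questions. Table~\ref{tab} compares our upper bounds with the earlier ones. Below, decisions have norm at most $R$ and loss vectors have norm at most $L$.

\begin{table}[htbp]
\caption{Regret and \emph{total} number of oracle calls, as functions of $T$. PNIP is the pairwise non-negative inner product condition of \citet{HHLL18}.}\label{tab}
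\begin{center}
\begin{tabular}{|l|l|c|c|c|}
\hline
Feedback & Algorithm & Regret & Calls in $T$ rounds & Loss vectors\\
\hline\hline
full & \citet{KKL09} & $O(\sqrt T)$ & $O(T^2)$ & general\\
full & \citet{G17} & $O(\sqrt T)$ & $O(T^{3/2}\log T)$ & non-negative\\
full & \citet{HHLL18} & $O(\sqrt T)$ & $O(T\log T)$ & PNIP\\
full & \citet{HHLL18} & $\widetilde O(\sqrt T)$ & $O(T\log T)$ & general\\
full & Theorem~\ref{thm:main} & $O(\sqrt T)$ & $O(\log T)$ & general\\
\hline
bandit & \citet{G17} & $O(T^{2/3})$ & $\widetilde O(T)$ & non-negative\\
bandit & \citet{HHLL18} & $O(T^{2/3})$ & $O(T^{2/3}\log T)$ & non-negative\\
bandit & Theorem~\ref{thm:bandit} & $O(T^{2/3})$ & $O(\log T)$ & non-negative\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{itemize}
\item With full information, $O(d^3\log T)$ calls in total give regret at most $LR(\sqrt T+1)$ (Theorem~\ref{thm:main}). This is the dimension-free regret bound of \citet{HHLL18}, with the same constant and without their condition on the losses. They use $O(dT\log T)$ calls, so we save a factor of order $T/d^2$.
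\item Already for $d=2$, regret $T^{1-\kappa}$ for any fixed $\kappa>0$ requires $\Omega(\log T)$ calls (Theorem~\ref{thm:log}).
\item With bandit feedback and a $\beta$-barycentric spanner, $O(d^3\log T)$ calls give $\alpha$-regret at most $3LRd(\alpha\beta T)^{2/3}$ (Theorem~\ref{thm:bandit}).
\item For large odd $d$ and $T\ge(\alpha\beta)^2d^6$, every bandit learner with at most $e^{c_0d}$ calls has $\alpha$-regret $\Omega(LRd(\alpha\beta T)^{2/3})$, where $c_0>0$ is an absolute constant (Theorem~\ref{thm:banditlb}). The two bandit bounds match in every parameter. Hence the question of \citet{HHLL18} has a negative answer whenever the dependence on $d$ is required to be polynomial, or even subexponential (Corollary~\ref{cor:open}).
\end{itemize}

\subsection{Our Techniques}

Our learner runs gradient descent on the convex hull of the oracle answers it has seen. Its regret against a point $x$ is at most the usual gradient descent bound minus an affine function $s(x)$, which we call the \emph{slack}. The slack accumulates the effect of projecting onto the hull instead of the target set. Earlier reductions use the oracle to make every single projection nearly harmless. We only keep the accumulated slack non-negative on the target set.

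To do so we maintain a cone $C$ that contains a lifted copy of the target set, and we track the integral of $e^{-s}$ over $C$. The slack is positive on $C$ for as long as this integral is finite. We use the oracle to ensure that the known answers surround the mean of the corresponding distribution with a margin. Because of the margin, any change of the slack that is large enough to need attention also decreases the integral. This can happen only $O(d^3\log T)$ times. A second potential, a volume in the space of queries, shows that restoring the margin costs $O(1)$ calls on average.

The bandit lower bound uses the fact that the oracle accepts only non-negative vectors. We hide a slightly better decision so that only an exponentially small set of queries reveals it. To aim a query at this set the learner has to know the losses, and it can learn them only through expensive decisions.

\subsection{Related Work}

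The closest work is \citet{HHLL18}. We take from it the problem formulation, the idea of cutting a superset of the target near the mean of a log-linear distribution, and the observation that such cuts can be charged to negative regret. The use of cutting planes to separate or dominate a point comes from \citet{G17} and \citet{HHLL18}. Our extension of the oracle to all directions is essentially the extended oracle of \citet{KKL09}. We also use online gradient descent \citep{Z03} and cuts near approximate centroids \citep{BV04}. The integral above is the classical characteristic function of a cone; see \citet{Gu96} for its role as a barrier. What we add is the accumulated slack, the margin, and the joint amortization of the two potentials.

For an \emph{exact} oracle that accepts \emph{every} direction, \citet{I19} and \citet{W26} obtain $\widetilde O(\sqrt T)$ regret in adversarial linear bandits with polynomially many calls. Theorem~\ref{thm:banditlb} shows that this fails, even for $\alpha=1$, when queries must be non-negative. \citet{I19} also obtain poly-logarithmically many calls in total, for stochastic losses. The trade-off between costly information and a small gain behind our $T^{2/3}$ bound is familiar from partial monitoring \citep{CLS06}.

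Recent lower bounds for projection-free learning \citep{A26,S26,WGKT26} concern dimensions that grow with $T$. In that regime \citet{A26} shows that $O(\sqrt T)$ regret for convex losses takes order $T^2$ calls to an exact oracle. Our result covers the complementary regime of long horizons.

\section{Preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm, $B(c,r)$ for a closed Euclidean ball, $\ch$ for the convex hull and $\Pi_D$ for the Euclidean projection onto a closed convex set $D$. For a positive definite matrix $H$, let $\norm{a}_H=\sqrt{a^\top Ha}$. The dual of a cone $W$ is $W^\circ=\{e:\ip ew\ge0\text{ for all }w\in W\}$. The standard deviation of $X$ is $\sd X$.

\paragraph{Log-concave distributions.}
A nonzero linear functional of a vector with a log-concave density again has a log-concave density. We use two published results.

\begin{lemma}[{\citealp[Lemmas 5.4, 5.5 and 5.7]{LV07}}]\label{lem:LV}
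Let a real random variable $X$ have a log-concave density, mean $0$ and variance $1$. Then $\Pr[X\le0]\ge1/e$, the density is at most $1$, and $\Pr[|X|>t]\le e^{1-t}$ for all $t\ge0$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem 4.1]{KLS95}}]\label{lem:KLS}
If the uniform distribution on a convex body $Q\subset\R^n$ has mean $\bar a$ and covariance $\Sigma$, then
$\{a:\norm{a-\bar a}_{\Sigma^{-1}}\le1\}\subseteq Q\subseteq\{a:\norm{a-\bar a}_{\Sigma^{-1}}\le n+1\}$.
\end{lemma}

The next two lemmas are routine, and we prove them in Appendix~\ref{app}. Part (a) of the first one also appears in \citet{HHLL18}.

\begin{lemma}\label{lem:1d}
Let a real random variable $X$ have a log-concave density, mean $\mu$ and standard deviation $\sigma$.
\begin{enumerate}
\item[(a)] If $z\ge\mu-\sigma/(2e)$, then $\Pr[X\le z]\ge1/(2e)$.
\item[(b)] $\E(X-\mu)^4\le66\sigma^4$. If $\sigma\le1/8$, then $\log\E e^X\le\mu+\sigma^2$.
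\item[(c)] Conditioned on an event of probability $p>0$, $X$ has standard deviation at least $p\sigma/\sqrt{12}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cone}
Let $C\subseteq\R^n$, $n\ge2$, be a closed convex cone with nonempty interior, and let $Z(C,s)=\int_Ce^{-\ip s\xi}\,d\xi$. Then $Z(C,s)$ is finite if and only if $\ip s\xi>0$ on $C\setminus\{0\}$. In that case $P=\{\xi\in C:\ip s\xi\le1\}$ is a convex body and $Z(C,s)=n!\,\vol(P)$. Moreover, if $\xi$ has density proportional to $e^{-\ip s\xi}$ on $C$ and $U$ is uniform on $P$, then for every $a$,
\[
\E\ip a\xi^2\le4n^2\,\E\ip aU^2,\qquad \sd\ip a\xi\ge(n+1)\sd\ip aU,\qquad|\E\ip a\xi|\le\sqrt{n+1}\,\sd\ip a\xi .
\]
\end{lemma}

Our algorithm needs means and covariances only to the following accuracy. Throughout,
\[
n=d+1,\qquad \rho=10^{-5}/n .
\]

\begin{definition}\label{def:est}
An \emph{estimate} of a distribution on $\R^n$ with mean $\mu$ and covariance $\Sigma\succ0$ is a pair $(m,H)$ such that $H/4\preceq\Sigma\preceq H$ and $|\ip a{m-\mu}|\le\rho\norm a_H$ for all $a$.
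\end{definition}

The exact moments form an estimate. Our guarantees hold for every choice of estimates, and we discuss their computation at the end of Section~\ref{sec:full}.

\section{Online Improper Linear Optimization with a Black-Box Oracle}

Let $\K,\K^*\subseteq B(0,R)\subset\R^d$ be nonempty compact sets and let $W\subseteq\R^d$ be a closed convex cone. The oracle $\Or:W\to\K$ satisfies
\[
\ip w{\Or(w)}\le\min_{x\in\K^*}\ip wx\qquad\text{for all }w\in W.
\]
In each of $T\ge2$ rounds, the learner picks $x_t\in\K$ and the adversary simultaneously picks $f_t\in W\cap B(0,L)$. The regret is
\[
\sum_{t=1}^T\ip{f_t}{x_t}-\min_{x\in\K^*}\sum_{t=1}^T\ip{f_t}x .
\]
After the round the learner sees $f_t$ (\emph{full information}) or only $\ip{f_t}{x_t}$ (\emph{bandit feedback}).

\paragraph{Approximation oracles.}
An \emph{$\alpha$-approximation instance}, for $\alpha\ge1$, has $W=\R^d_+$, $\K\subset\R^d_+$ and $\K^*=\alpha\K$. Its regret is called $\alpha$-regret. As in the earlier work, a bandit learner is also given a \emph{$\beta$-barycentric spanner} \citep{AK04}. This is a basis $q_1,\dots,q_d\in\K$ of $\R^d$ in which every point of $\K$ has coefficients in $[-\beta,\beta]$. Necessarily $\beta\ge1$.

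\paragraph{Black-box learners.}
A learner knows $d,T,W,L,R$ and, where relevant, $\alpha,\beta$ and the spanner. Everything else about the sets has to come from the oracle. It must play in $\K$ almost surely on every instance consistent with these data. The reductions in Table~\ref{tab} are all of this kind. Our lower bounds place no limit on computation. They use the following observation, a version of which appears in \citet{A26} for convex sets.

\begin{lemma}\label{lem:feasible}
On an $\alpha$-approximation instance with $2\le|\K|<\infty$ and a fixed loss sequence, a learner almost surely plays only supplied spanner points and points that the oracle has already returned.
\end{lemma}
\begin{proof}
Fix $x\in\K$ outside the spanner. Delete $x$ from $\K$, and whenever the oracle would return $x$, return an exact minimizer over $\K\setminus\{x\}$ instead. This is an $\alpha$-approximation instance with the same data. With the same random seed, the two runs agree until $x$ is first returned. The learner almost surely never plays $x$ in the new instance. Now take a union bound over $x$.
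\end{proof}

\section{Optimal Regret with Logarithmically Many Calls}\label{sec:full}

This section proves our main theorem.

\begin{theorem}\label{thm:main}
Let $W$ be any closed convex cone, and let $B(c,r)$ be a known ball containing $\K^*$, for example $B(0,R)$. There is a full information learner that makes $O(d^3\log T)$ oracle calls in total on every run. It draws $x_t$ from a distribution on $\K$ whose mean $\bar x_t$ satisfies, for every loss sequence,
\[
\sum_{t=1}^T\ip{f_t}{\bar x_t}-\min_{x\in\K^*}\sum_{t=1}^T\ip{f_t}x\le Lr\sqrt T+LR .
\]
In particular, its expected regret is at most $LR(\sqrt T+1)$, even against an adaptive adversary.
\end{theorem}

\citet{HHLL18} prove the bound $L\sqrt{2AT/\mu}+LR$ for a $\mu$-strongly convex regularizer that exceeds its minimum by at most $A$ on $\K^*$. In that case $\K^*$ lies within distance $r=\sqrt{2A/\mu}$ of the minimizer, so Theorem~\ref{thm:main} contains this bound. If $\K$ is convex and $W=\R^d$, one can also play $\bar x_t$ itself and take $f_t$ to be a subgradient there. The theorem then holds for all convex $L$-Lipschitz losses.

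We scale so that $R=1$. Section~\ref{sec:gd} describes the learner in terms of a procedure \textsc{Refine}. Section~\ref{sec:refine} constructs that procedure, and Section~\ref{sec:count} counts the calls.

\subsection{Gradient Descent with Accumulated Slack}\label{sec:gd}

Fix $\epsilon\in(0,1]$ and let $\K^\epsilon=\K^*+B(0,\epsilon)$. We first extend the oracle to all directions. For $w\in\R^d$, put $w'=\Pi_W(w)$ and $e=w'-w$, and define
\[
\hO(w)=\Or(w')+2\frac e{\norm e}-\epsilon\frac w{\norm w},
\]
where $0/0=0$. We call $\Or(w')\in\K$ the \emph{representative} of this answer.

\begin{lemma}\label{lem:ext}
For all $w\in\R^d$ we have $\norm{\hO(w)}\le4$, and $\ip w{\hO(w)}\le\ip wx$ for all $x\in\K^\epsilon$. For all $f\in W$ we have $\ip f{\Or(w')}\le\ip f{\hO(w)}+\epsilon\norm f$.
\end{lemma}
\begin{proof}
The norm bound is clear. Projection onto a closed convex cone gives $e\in W^\circ$ and $\ip e{w'}=0$. The first fact proves the last claim, and the second gives $\ip we=-\norm e^2$. For $x^*\in\K^*$,
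\[
\ip w{\Or(w')-x^*}=\ip{w'}{\Or(w')-x^*}-\ip e{\Or(w')-x^*}\le2\norm e .
\]
Hence $\ip w{\hO(w)}\le\ip w{x^*}-\epsilon\norm w$.
\end{proof}

We identify $a=(w,b)\in\R^d\times\R=\R^n$ with the affine function $a(x)=\ip wx+b=\ip a{(x,1)}$. The learner maintains the following objects.
\begin{itemize}
\item A finite set $S$ of answers of $\hO$, and a point $y\in\ch(S)$. The set $S$ defines the cone
\[
\mathcal A=\{a\in\R^n:a(v)\ge0\text{ for all }v\in S\}.
\]
\item A closed convex cone $C\subset\R^n$ containing $\K^\epsilon\times\{1\}$.
\item The slack, an affine function stored as $s+\Delta$. The part $\Delta$ holds its recent changes.
\item An estimate $(m,H)$ of the distribution $\pi$ on $C$ with density proportional to $e^{-\ip s\xi}$.
\end{itemize}
Only \textsc{Refine} changes $S$, $C$ and $(m,H)$, and it never removes a point from $S$.

Given a vector $h$ and $\lambda\ge0$, a projected step from $y$ produces a new point and a slack increment:
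\begin{equation}\label{eq:step}
y_\lambda=\Pi_{\ch(S)}(y-\lambda h),\qquad a_\lambda(x)=\ip{y_\lambda-y+\lambda h}{x-y_\lambda}.
\end{equation}
The optimality condition for the projection says that $a_\lambda\in\mathcal A$. Since $y\in\ch(S)\subseteq B(0,4)$,
\begin{equation}\label{eq:sizes}
\norm{y_\lambda-y}\le\lambda\norm h,\qquad\norm{y_\lambda-y+\lambda h}\le\lambda\norm h,\qquad\norm{a_\lambda}\le5\lambda\norm h .
\end{equation}
Algorithm~\ref{alg:main} splits a gradient step into pieces when necessary, so that $\norm\Delta_H$ never exceeds $\rho$.

\begin{algorithm}[htbp]
\caption{Gradient Descent with Accumulated Slack}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Learning rate $\eta>0$, tolerance $\epsilon\in(0,1]$, center $c\in B(0,1)$
\STATE $y\gets\hO(0)$, \ $S\gets\{y\}$, \ $C\gets\{(x,\tau):\norm x\le2\tau\}$, \ $s\gets(0,\epsilon)$, \ $\Delta\gets0$
\STATE Run \textsc{Refine}, then run $\textsc{Step}(y-c)$
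\FOR{$t=1$ \TO $T$}
\STATE Output $y_t\gets y$, receive $f_t$, and run $\textsc{Step}(\eta f_t)$
\ENDFOR
\item[] \textbf{Procedure} $\textsc{Step}(h)$:
\STATE $\ell\gets1$
\WHILE{$\ell>0$}
\STATE If $\norm{\Delta+a_\ell}_H\le\rho$, let $\lambda=\ell$. Otherwise choose $\lambda\in(0,\ell)$ with $\rho/2\le\norm{\Delta+a_\lambda}_H\le\rho$
\STATE $(y,\Delta,\ell)\gets(y_\lambda,\ \Delta+a_\lambda,\ \ell-\lambda)$
\IF{$\norm\Delta_H\ge\rho/2$}
\STATE $s\gets s+\Delta$, \ $\Delta\gets0$, and run \textsc{Refine}\hfill(a \emph{shift})
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Each iteration of the while loop starts with $\norm\Delta_H<\rho/2$. Since $a_\lambda$ is continuous in $\lambda$ and vanishes at $\lambda=0$, the required $\lambda$ exists. Also $\Delta\in\mathcal A$ at all times, because $S$ changes only when $\Delta=0$.

The following guarantee does not require $f_t\in W$, which will matter for bandit feedback.

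\begin{proposition}\label{prop:core}
Let $f_1,\dots,f_T\in\R^d$ be arbitrary and put $\Lambda=1+\eta\sum_t\norm{f_t}$. Algorithm~\ref{alg:main} makes $O(d^3\log(2\Lambda/\epsilon))$ oracle calls, and for all $x\in\K^*$,
\[
\sum_{t=1}^T\ip{f_t}{y_t-x}\le\frac{\norm{x-c}^2+2\epsilon}{2\eta}+\frac\eta2\sum_{t=1}^T\norm{f_t}^2 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Proposition~\ref{prop:core}]
Scale so that $L=1$ as well. We may assume $\norm c\le1$, by projecting $c$ onto $B(0,1)$, and $r\le1$, since otherwise $B(0,1)$ is a better ball. Take $\eta=(r+1/T)/\sqrt T$ and $\epsilon=1/(4T^2)$. Then $\log(2\Lambda/\epsilon)=O(\log T)$. Write $y_t=\sum_{v\in S}p_vv$ as a convex combination, and play the representative of $v$ with probability $p_v$. Lemma~\ref{lem:ext} gives $\ip{f_t}{\bar x_t}\le\ip{f_t}{y_t}+\epsilon$. So the quantity in the theorem is at most
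\[
\frac{r^2}{2\eta}+\frac{\eta T}2+\frac\epsilon\eta+\epsilon T\le r\sqrt T+\frac1{2\sqrt T}+\frac1{4\sqrt T}+\frac1{4T}\le r\sqrt T+1.\qedhere
\]
\end{proof}

We prove Proposition~\ref{prop:core} through a sequence of lemmas. The first shows that splitting a step costs nothing.

\begin{lemma}\label{lem:step}
Suppose $\textsc{Step}(h)$ moves the point from $y$ to $y'$ and adds the affine function $\hat a$ to $s+\Delta$. Then for all $x\in\R^d$,
\[
\hat a(x)\le\tfrac12\norm{y-h-x}^2-\tfrac12\norm{y'-x}^2 .
\]
\end{lemma}
\begin{proof}
Let the intermediate points be $y=y^0,\dots,y^k=y'$, with step lengths $\lambda_1,\dots,\lambda_k$. Put $u_i=y^{i-1}-y^i$ and $\ell_i=\sum_{j\ge i}\lambda_j$, so that $\ell_1=1$ and $\ell_{k+1}=0$. By \eqref{eq:step}, the $i$-th increment at $x$ is
\[
\ip{\lambda_ih-u_i}{x-y^i}=\lambda_i\ip h{x-y^i}+\tfrac12\norm{y^{i-1}-x}^2-\tfrac12\norm{y^i-x}^2-\tfrac12\norm{u_i}^2 .
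\]
Summing, and using $x-y^i=x-y+\sum_{j\le i}u_j$, we get
\[
\hat a(x)=\ip h{x-y}+\tfrac12\norm{y-x}^2-\tfrac12\norm{y'-x}^2+\sum_i\left(\ell_i\ip h{u_i}-\tfrac12\norm{u_i}^2\right).
\]
We have $\norm{u_i}\le\lambda_i\norm h\le\ell_i\norm h$, and $z\mapsto\ell_i\norm hz-z^2/2$ increases on $[0,\ell_i\norm h]$. So the $i$-th summand is at most $(\ell_i\lambda_i-\lambda_i^2/2)\norm h^2=\frac12(\ell_i^2-\ell_{i+1}^2)\norm h^2$. The sum is therefore at most $\frac12\norm h^2$, and completing the square finishes the proof.
\end{proof}

\subsection{Construction of the Refinement Procedure}\label{sec:refine}

Let $\mu$ be the mean of $\pi$ and write $Z=Z(C,s)$. The purpose of \textsc{Refine} is to make $\ip a\mu$ noticeably positive for every possible increment $a\in\mathcal A$. It works with the convex body
\[
Q=\{a\in\mathcal A:\psi(a)\le1\},\qquad\text{where}\quad\psi(a)=\max\{\ip am,\ \rho\norm a_H\}.
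\]
Definition~\ref{def:est} gives the first pair of inequalities below. The second pair follows from Lemma~\ref{lem:cone} and $\sqrt{n+1}+\rho\le n$:
\begin{equation}\label{eq:norms}
\tfrac12\norm a_H\le\sd_\pi\ip a\xi\le\norm a_H,\qquad\rho\norm a_H\le\psi(a)\le n\norm a_H .
\end{equation}

\begin{algorithm}[htbp]
\caption{\textsc{Refine}}\label{alg:refine}
\begin{algorithmic}[1]
\STATE Compute an estimate $(m,H)$ of $\pi$
\LOOP
\STATE Compute an estimate $(\tilde a,G)$ of the uniform distribution on $Q$
\STATE Let $z$ maximize $\norm z_H$ subject to $\norm z_{G^{-1}}\le1$
\STATE Let $a=(w,b)$ be whichever of $\tilde a\pm z/20$ has the larger $H$-norm
\STATE \textbf{if} $\norm a_H<25$ \textbf{then return}
\STATE $v\gets\hO(w)$
\IF{$a(v)<0$}
\STATE $S\gets S\cup\{v\}$\hfill(an \emph{insertion})
\ELSE
\STATE $C\gets\{\xi\in C:\ip a\xi\ge0\}$, and recompute $(m,H)$\hfill(a \emph{cut})
\ENDIF
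\ENDLOOP
\end{algorithmic}
\end{algorithm}

The objects above are well defined as long as $C\supseteq\K^\epsilon\times\{1\}$ and $Z<\infty$. Both conditions hold initially. Lemmas~\ref{lem:query} and~\ref{lem:shift} show that cuts and shifts preserve them, so by induction they hold throughout.

\begin{lemma}\label{lem:query}
An insertion multiplies $\vol(Q)$ by at most $1-1/(2e)$. A cut preserves $C\supseteq\K^\epsilon\times\{1\}$ and multiplies $Z$ by some $p\in(0,1-1/(2e)]$.
\end{lemma}
\begin{proof}
Let $U$ be uniform on $Q$, with mean $\bar a$ and covariance $\Sigma_Q$. The query satisfies
\[
\norm{a-\bar a}_{\Sigma_Q^{-1}}\le2\norm{a-\bar a}_{G^{-1}}\le2(1/20+\rho)<1/(2e).
\]
For an insertion, apply Lemma~\ref{lem:1d}(a) to $X=\ip U{(v,1)}$. It gives $\Pr[X\le a(v)]\ge1/(2e)$. Since $a(v)<0$, all these points leave $Q$.

For a cut, Lemma~\ref{lem:ext} gives $a(x)\ge a(v)\ge0$ on $\K^\epsilon$. So the containment is preserved and $p>0$. Lemma~\ref{lem:KLS} shows that $a\in Q$, and hence $\ip a\mu\le\ip am+\rho\norm a_H\le2$. On the other hand, $\sd_\pi\ip a\xi\ge25/2>4e$. By Lemma~\ref{lem:1d}(a), the set $\{\ip a\xi<0\}$ has $\pi$-measure at least $1/(2e)$.
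\end{proof}

\begin{lemma}\label{lem:return}
When \textsc{Refine} returns, the following hold.
\begin{enumerate}
\item[(i)] $\ip am\ge100\rho\norm a_H$ for all $a\in\mathcal A$. In particular, $Q=\{a\in\mathcal A:\ip am\le1\}$.
\item[(ii)] If $U$ is uniform on $Q$, then $\E\ip U\xi^2\le501^2\norm\xi_{H^{-1}}^2$ for all $\xi\in\R^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The stopping rule implies $\norm{\tilde a}_H<25$ and $\norm z_H<500$. Thus $\Sigma_Q\preceq G\preceq500^2H^{-1}$ and $\norm{\bar a}_H\le25+500\rho\le26$. This gives (ii), since $500^2+26^2\le501^2$.

By Lemma~\ref{lem:KLS}, every point of $Q$ has $H$-norm at most $26+500(n+1)\le1000n=1/(100\rho)$. Applying this to $a/\psi(a)$ for nonzero $a\in\mathcal A$ gives $\psi(a)\ge100\rho\norm a_H$. So the maximum defining $\psi(a)$ equals $\ip am$, which proves (i).
\end{proof}

\begin{lemma}\label{lem:shift}
At any time between calls of \textsc{Refine},
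\[
\log Z(C,s+\Delta)\le\log Z(C,s)-98\rho\norm\Delta_H .
\]
Consequently $s+\Delta$ is positive on $\K^*$, and each shift decreases $\log Z$ by at least $49\rho^2$.
\end{lemma}
\begin{proof}
We have $\Delta\in\mathcal A$ and $\norm\Delta_H\le\rho$. Lemma~\ref{lem:return}(i) gives $\ip\Delta\mu\ge99\rho\norm\Delta_H$. By Lemma~\ref{lem:1d}(b),
\[
\log\frac{Z(C,s+\Delta)}{Z(C,s)}=\log\E_\pi e^{-\ip\Delta\xi}\le-\ip\Delta\mu+\norm\Delta_H^2\le-98\rho\norm\Delta_H .
\]
In particular $Z(C,s+\Delta)$ is finite, so $s+\Delta$ is positive on $C\setminus\{0\}$ by Lemma~\ref{lem:cone}. At a shift, $\norm\Delta_H\ge\rho/2$.
\end{proof}

\subsection{The Oracle Complexity of Algorithm~\ref{alg:main}}\label{sec:count}

Cuts and shifts decrease $Z$, and insertions decrease $\vol(Q)$. Cuts and shifts can also enlarge $Q$, because they change $(m,H)$. We first bound this effect, and then we bound the ranges of the two potentials. Primes denote objects just after the cut or shift, once $(m,H)$ has been recomputed.

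\begin{lemma}\label{lem:cutQ}
If a cut multiplies $Z$ by $p$, then $\log\vol(Q')\le\log\vol(Q)+n\log\frac{7n}{\rho p}$.
\end{lemma}
\begin{proof}
The distribution $\pi'$ is $\pi$ conditioned on an event of probability $p$. Lemma~\ref{lem:1d}(c) and \eqref{eq:norms} give $\norm a_{H'}\ge p\norm a_H/7$ for all $a$. For $a\in Q'$ we get $\psi(a)\le n\norm a_H\le7n/(\rho p)$. Hence $Q'\subseteq\frac{7n}{\rho p}Q$.
\end{proof}

\begin{lemma}\label{lem:shiftQ}
A shift satisfies $\log\vol(Q')\le\log\vol(Q)+1$.
\end{lemma}
\begin{proof}
We first show that $m$ moves little. The density of $\pi'$ relative to $\pi$ is $\phi=e^Y/\E_\pi e^Y$, where $Y=-\ip\Delta{\xi-\mu}$ has mean zero and standard deviation at most $\rho$. Jensen's inequality and Lemma~\ref{lem:1d}(b) give $\E_\pi\phi^2\le\E_\pi e^{2Y}\le e^{4\rho^2}$. Hence $\E_\pi(\phi-1)^2\le9\rho^2$. By Cauchy--Schwarz and Lemma~\ref{lem:1d}(b), for every $a$,
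\begin{align*}
|\ip a{\mu'-\mu}|&=\bigl|\E_\pi[(\phi-1)\ip a{\xi-\mu}]\bigr|\le3\rho\norm a_H,\\
\Var_{\pi'}\ip a\xi&\le\E_\pi[\phi\,\ip a{\xi-\mu}^2]\le e^{2\rho^2}\sqrt{66}\,\norm a_H^2\le9\norm a_H^2 .
\end{align*}
The second line gives $\norm a_{H'}\le6\norm a_H$. Therefore
\begin{equation}\label{eq:mmove}
|\ip a{m'-m}|\le\rho\norm a_{H'}+3\rho\norm a_H+\rho\norm a_H\le10\rho\norm a_H .
\end{equation}

The objects $\mathcal A,m,H,Q$ have not changed since \textsc{Refine} last returned, so Lemma~\ref{lem:return} applies to them. By part (i) of that lemma and \eqref{eq:mmove}, both $\ip am$ and $\ip a{m'}$ are positive on $\mathcal A\setminus\{0\}$. Let $\nu$ have density proportional to $e^{-\ip am}$ on $\mathcal A$. Since $Q'\subseteq\{a\in\mathcal A:\ip a{m'}\le1\}$, Lemma~\ref{lem:cone} gives
\[
\frac{\vol(Q')}{\vol(Q)}\le\frac{Z(\mathcal A,m')}{Z(\mathcal A,m)}=\E_{a\sim\nu}\,e^X,\qquad X=\ip a{m-m'} .
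\]
By Lemma~\ref{lem:cone}, Lemma~\ref{lem:return}(ii) and \eqref{eq:mmove}, we have $(\E_\nu X^2)^{1/2}\le2n\cdot501\cdot10\rho<1/8$. Lemma~\ref{lem:1d}(b) now yields $\log\E_\nu e^X\le1/8+1/64<1$.
\end{proof}

\begin{lemma}\label{lem:range}
Let $\Gamma=156\Lambda/\epsilon$. The total decrease of $\log Z$ is at most $2n\log\Gamma$. At all times, $Q$ lies in $B(0,\Gamma/\rho)$ and contains a ball of radius $\Gamma^{-3n}/6$.
\end{lemma}
\begin{proof}
Let $P=\{\xi\in C:\ip s\xi\le1\}$, so that $Z=n!\,\vol(P)$. Initially $P\subseteq B(0,3/\epsilon)\subseteq B(0,\Gamma)$. The first call of \textsc{Step} has $\norm h\le5$, so \eqref{eq:sizes} gives $\norm s\le26\Lambda$ throughout. Fix $x^*\in\K^*$. Since $C$ is a cone containing $B(x^*,\epsilon)\times\{1\}$, it contains $B((x^*,1),\epsilon/3)$. The points of this ball have norm at most $2$. Scaling it by $1/(52\Lambda)$ shows that $P$ always contains a ball $B(\xi_0,1/\Gamma)$. This proves the first claim.

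Let $\omega_n$ be the volume of the unit ball in $\R^n$, and note that $\omega_n\le2\omega_{n-1}$. For $\xi\in P$, the body $P$ contains a right cone of height $\norm{\xi-\xi_0}$ over an $(n-1)$-dimensional ball of radius $1/\Gamma$. Since $\vol(P)$ never increases,
\[
\tfrac1n\norm{\xi-\xi_0}\,\omega_{n-1}\Gamma^{1-n}\le\omega_n\Gamma^n .
\]
As $0\in P$, it follows that $P\subseteq B(0,4n\Gamma^{2n-1})$. Lemma~\ref{lem:cone} and \eqref{eq:norms} then give
\begin{equation}\label{eq:upper}
\psi(a)\le n\norm a_H\le16n^3\Gamma^{2n-1}\norm a\le\Gamma^{3n}\norm a .
\end{equation}
Because $S\subseteq B(0,4)$, the cone $\mathcal A$ contains $B((0,1),1/5)$. Scaling this ball by $\frac56\Gamma^{-3n}$ places it in $Q$.

Finally, let $U$ be uniform on $P$. Since $P$ contains a ball of radius $1/\Gamma$, Lemma~\ref{lem:KLS} gives $(n+1)\sd\ip aU\ge\norm a/\Gamma$. By Lemma~\ref{lem:cone} and \eqref{eq:norms}, $\norm a_H\ge\norm a/\Gamma$. Hence $Q\subseteq B(0,\Gamma/\rho)$.
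\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Consider any finite initial part of the execution. Suppose it has $N_{\rm s}$ shifts, $N_{\rm i}$ insertions, and $N_{\rm c}$ cuts with factors $p_1,\dots,p_{N_{\rm c}}$. By Lemmas~\ref{lem:query}, \ref{lem:shift} and~\ref{lem:range},
\[
49\rho^2N_{\rm s}+\sum_j\log\frac1{p_j}\le2n\log\Gamma,\qquad\log\frac1{p_j}\ge\frac1{2e}.
\]
So $N_{\rm s}=O(n^3\log\Gamma)$ and $N_{\rm c}=O(n\log\Gamma)$. Tracking $\log\vol(Q)$ with Lemmas~\ref{lem:query} and \ref{lem:cutQ}--\ref{lem:range} gives
\[
\frac{N_{\rm i}}{2e}\le n\log\frac{6\Gamma^{3n+1}}\rho+N_{\rm s}+N_{\rm c}\,n\log\frac{7n}\rho+n\sum_j\log\frac1{p_j}=O(n^3\log\Gamma).
\]
Every iteration of \textsc{Refine} except the last is an insertion or a cut, and every iteration of \textsc{Step} except the last is a shift. So all loops terminate. The number of oracle calls is $1+N_{\rm i}+N_{\rm c}=O(n^3\log\Gamma)$.

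For the regret, fix $x\in\K^*$. The slack at $x$ starts at $\epsilon$ and ends positive, by Lemma~\ref{lem:shift}. By Lemma~\ref{lem:step}, the first call of \textsc{Step} adds at most $\frac12\norm{c-x}^2-\frac12\norm{y_1-x}^2$ to it. Writing $y_{T+1}$ for the final point, round $t$ adds at most
\[
\tfrac12\norm{y_t-x}^2-\tfrac12\norm{y_{t+1}-x}^2-\eta\ip{f_t}{y_t-x}+\tfrac{\eta^2}2\norm{f_t}^2 .
\]
Summing gives
$0\le\epsilon+\frac12\norm{c-x}^2-\eta\sum_t\ip{f_t}{y_t-x}+\frac{\eta^2}2\sum_t\norm{f_t}^2$, as claimed.
\end{proof}

\paragraph{Computation.}
Our theorems count oracle calls, but the other operations are standard polynomial-time tasks in real arithmetic, provided one can project onto $W$. Projection onto $\ch(S)$ is a convex quadratic program, and $z$ comes from an eigenvector computation. By \eqref{eq:upper} and the Lipschitz continuity of $a_\lambda$, bisection finds $\lambda$ in $O(n\log\Gamma)$ steps. The bodies $P$ and $Q$ have explicit separation oracles, and the proof of Lemma~\ref{lem:range} bounds their inner and outer radii. After rounding \citep{GLS88}, sampling \citep{LV07} gives an estimate with failure probability $\delta$ in time polynomial in $n$, $\log\Gamma$ and $\log(1/\delta)$. Appendix~\ref{app} shows how to obtain a sample of $\pi$ from a uniform sample of $P$. We have not tried to make the constants practical.

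\section{A Matching Lower Bound on the Number of Calls}

The logarithmic dependence on $T$ cannot be improved, even if much larger regret is allowed.

\begin{theorem}\label{thm:log}
Let $d=2$, $L=R=1$, $\alpha\ge1$ and $\kappa\in(0,1)$, and let $T$ be large enough in terms of $\kappa$. Suppose a learner has expected $\alpha$-regret at most $T^{1-\kappa}$ on every $\alpha$-approximation instance and every fixed loss sequence. Then on some instance and sequence it makes $\Omega(\kappa^2\log T)$ calls in expectation. This holds even with full information and a supplied $1$-barycentric spanner.
\end{theorem}
\begin{proof}
For $\theta,\vartheta\in[0,1]$ let $x(\theta)=(\theta^2,(1-\theta)^2)$ and $f(\vartheta)=(1-\vartheta,\vartheta)$. Then
\[
\ip{f(\vartheta)}{x(\theta)}=(\theta-\vartheta)^2+\vartheta(1-\vartheta).
\]
Put $D=4^{\lceil3/\kappa\rceil}$, $b=D/4\ge16$ and $J=\lfloor\log_D(T/2)\rfloor$. Let
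\[
\mathcal V=\{x(0),x(1)\}\cup\{x(2^{-j}):1\le j\le J\},\qquad\K=\mathcal V\cup\alpha^{-1}\mathcal V .
\]
The oracle returns a minimizer over $\mathcal V$, which is an $\alpha$-approximation over $\K$. The spanner is $\{x(0),x(1)\}$. By Lemma~\ref{lem:feasible} the learner plays only in $\mathcal V$.

Phase $i$ consists of $D^i$ copies of $f(2^{-i})$. For $j\le J$, sequence $j$ consists of phases $1,\dots,j$, followed by zero losses. Let $p_j$ be the probability that $x(2^{-j})$ has not been returned by the end of phase $j$. It is the same for sequences $j$ and $J$.

On sequence $j$, compare the learner with $x(2^{-j})\in\alpha\K$. Each round of phase $i<j$ contributes at least $-4^{-i}$. Each round of phase $j$ contributes at least $0$, and at least $4^{-j-1}$ if $x(2^{-j})$ has not been returned. Hence
\[
T^{1-\kappa}\ge\frac{p_jb^j}4-\sum_{i<j}b^i\ge b^j\left(\frac{p_j}4-\frac1{15}\right).
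\]
Now $b\ge D^{1-\kappa/3}$. For $j\ge(1-\kappa/2)\log_DT$ and large $T$, this gives $b^j\ge T^{1-5\kappa/6}\ge20T^{1-\kappa}$, and so $p_j<1/2$. There are at least $\frac\kappa2\log_DT-2$ such indices $j\le J$. Each call returns one point, so the expected number of calls on sequence $J$ is at least $\frac\kappa4\log_DT-1$.
\end{proof}

\section{Tight Bounds for $\alpha$-Regret with Bandit Feedback}

In this section all instances are $\alpha$-approximation instances with a supplied $\beta$-barycentric spanner.

\subsection{The Upper Bound}

We combine Algorithm~\ref{alg:main} with exploration on the spanner \citep{AK04}. We work in the coordinates of the spanner, which is equivalent to using the barycentric regularizer of \citet{HHLL18}.

\begin{theorem}\label{thm:bandit}
There is a bandit learner that makes $O(d^3\log T)$ oracle calls on every run, all with non-negative queries, and satisfies for every $x\in\K$
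\[
\E\sum_{t=1}^T\bigl(\ip{f_t}{x_t}-\alpha\ip{f_t}x\bigr)\le3LRd\,(\alpha\beta T)^{2/3}.
\]
\end{theorem}
\begin{proof}
Let $\gamma=d(\alpha\beta)^{2/3}T^{-1/3}$. The claimed bound is $3\gamma LRT$, and the loss of every point of $\K$ lies in $[0,LR]$. If $\gamma>1$ it suffices to play $q_1$ throughout, so assume $\gamma\le1$.

Let $M$ have columns $q_1,\dots,q_d$ and put $R'=\alpha\beta\sqrt d$. Change coordinates by $x'=M^{-1}x/R'$ and $f'=R'M^\top f$. This preserves losses and maps both $\K$ and $\alpha\K$ into $B(0,1)$. The given oracle becomes an oracle for the closed cone $M^\top\R^d_+$. The $i$-th coordinate of $f'_t$ is $R'\ip{f_t}{q_i}\in[0,R'LR]$.

Put $V=dR'LR/\sqrt\gamma$, so that $V\sqrt T=\gamma LRT$. Run Algorithm~\ref{alg:main} in the new coordinates with $c=0$, $\eta=1/(V\sqrt T)$ and $\epsilon=1/(2T)$. In round $t$:
\begin{itemize}
\item with probability $\gamma$, play $q_i$ for a uniform $i\in[d]$, and feed $\tilde f_t=\frac d\gamma R'\ip{f_t}{q_i}\,e_i$ to the algorithm;
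\item otherwise, play a random representative for $y_t$ as in Theorem~\ref{thm:main}, and feed $\tilde f_t=0$.
\end{itemize}
Conditioned on the past and on $f_t$, we have $\E\tilde f_t=f'_t$ and $\E\norm{\tilde f_t}^2\le V^2$. Taking expectations in Proposition~\ref{prop:core} gives
$\E\sum_t\ip{f'_t}{y_t-\alpha x'}\le(1+\epsilon)V\sqrt T$.
By Lemma~\ref{lem:ext} and $\norm{f'_t}\le V$, the conditional expected loss in round $t$ is at most $\ip{f'_t}{y_t}+\epsilon V+\gamma LR$. So the regret is at most $2V\sqrt T+\gamma LRT=3\gamma LRT$.

Finally, $\norm{\tilde f_t}\le V/\sqrt\gamma$ on every run. Hence $\Lambda\le1+\sqrt{T/\gamma}\le1+T$, and the number of calls is $O(d^3\log T)$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:banditlb}
There are absolute constants $c_0,d_0>0$ with the following property. Let $\alpha,\beta\ge1$, let $d\ge d_0$ be odd, and let $T\ge(\alpha\beta)^2d^6$. Suppose a bandit learner makes at most $e^{c_0d}$ calls in expectation on every instance and loss sequence. Then on some instance and some fixed loss sequence, its expected $\alpha$-regret is at least $c_0LRd\,(\alpha\beta T)^{2/3}$.
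\end{theorem}

\begin{corollary}\label{cor:open}
Fix $\alpha,\beta\ge1$ and $\kappa,L,R>0$. No bandit learner achieves expected $\alpha$-regret $e^{o(d)}T^{2/3-\kappa}$ with $e^{o(d)}T^{O(1)}$ expected calls for all $d$ and $T$.
\end{corollary}
\begin{proof}
Take $d$ odd and close to a sufficiently large constant times $\log T$. Then $e^{o(d)}=T^{o(1)}$. For large $T$ the learner makes at most $e^{c_0d}$ calls, and Theorem~\ref{thm:banditlb} contradicts its regret bound.
\end{proof}

\paragraph{The instances.}
By scaling, take $L=1$ and $R=4$. Write $d=2k+1$ with $k$ large, and name the standard basis $e_0,e_1^\pm,\dots,e_k^\pm$. Set
\[
\delta=\frac{k(\alpha\beta)^{2/3}}{20\,T^{1/3}}\le\frac1{80k},\qquad\theta=\frac\delta{2k\alpha\beta},
\]
\[
b_j=\sqrt k\,(e_j^++e_j^-),\qquad g_j=\sqrt k\,(e_j^+-e_j^-),\qquad o=e_0+\frac1k\sum_jb_j .
\]
The set $\K_0$ consists of $o$, $2o$, and for each $j\in[k]$ the points
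\[
p_j=o+2\delta(o-b_j),\qquad q_j^\pm=o+p_j\pm\theta g_j .
\]
Let $\Or_0$ return an exact minimizer over $\K_0$, with a fixed rule for ties. For $u\in\{-1,1\}^k$ define
\[
z_u=\Bigl(1+\frac\delta6\Bigr)o-\frac\delta k\sum_ju_jg_j,\qquad v_u=\frac1\alpha z_u+\Bigl(1-\frac1\alpha\Bigr)(1-2\delta)\,o,\qquad\K_u=\K_0\cup\Bigl\{\frac{z_u}\alpha,\,v_u\Bigr\}.
\]
Call a query $w\ge0$ \emph{revealing} if $\ip w{z_u}<\min_{x\in\K_0}\ip wx$. The oracle $\Or_u$ returns $v_u$ on revealing queries and $\Or_0(w)$ on all others.

\begin{lemma}\label{lem:instance}
The set $\K_u$ lies in $\R^d_+\cap B(0,4)$ and has the $\beta$-barycentric spanner $\{2o\}\cup\{q_j^\pm:j\in[k]\}$. The map $\Or_u$ is an $\alpha$-approximation oracle for $\K_u$. For uniform $u$, each fixed $w\ge0$ is revealing with probability at most $e^{-k/288}$.
\end{lemma}
\begin{proof}
The coordinates of $o$ along $e_j^\pm$ equal $1/\sqrt k$. Also $\norm o=\sqrt3$ and $\norm{b_j}=\norm{g_j}=\sqrt{2k}$. Together with $\theta\le\delta\le1/(80k)$, these facts give non-negativity and the norm bound.

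We have $p_j=\frac12(q_j^++q_j^--2o)$ and $g_j=(q_j^+-q_j^-)/(2\theta)$. So the $d$ proposed points span $o$ and all $b_j,g_j$, and they form a basis. The points of $\K_0$ have coefficients in $[-1,1]$. The points $z_u/\alpha$ and $v_u$ have a coefficient in $[0,1]$ on $2o$, and coefficients of absolute value $\delta/(2k\theta\alpha)=\beta$ on the $q_j^\pm$.

Fix $w\ge0$ and put $a=\ip wo$ and $B=\max_j\ip w{b_j}$. Non-negativity of $w$ gives $|\ip w{g_j}|\le B$, and so $\ip w{z_u}\ge a-\delta B$. If $B\ge2a$, then
\[
\min_j\ip w{p_j}=a+2\delta(a-B)\le a-\delta B,
\]
so $w$ is not revealing for any $u$. Suppose instead that $B<2a$. If $w$ is revealing, then $\ip w{z_u}<\ip wo$, which means $\sum_ju_j\ip w{g_j}>ka/6$. By Hoeffding's inequality this has probability at most $\exp\bigl(-(ka/6)^2/(8ka^2)\bigr)=e^{-k/288}$.

It remains to check the oracle. Since $\alpha v_u\ge z_u$ coordinatewise,
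\[
\alpha\min_{x\in\K_u}\ip wx\ge\min\Bigl\{\ip w{z_u},\ \min_{x\in\K_0}\ip wx\Bigr\}.
\]
For a query that is not revealing, $\Or_0(w)$ attains the right-hand side. For a revealing query we have $B<2a$, so $\ip w{(1-2\delta)o}\le\ip w{z_u}$. Thus $\ip w{v_u}\le\ip w{z_u}$, which is the right-hand side in this case.
\end{proof}

\paragraph{The losses.}
Let $Y_1,\dots,Y_T$ be independent and uniform on $[0,1]$, and set
\begin{equation}\label{eq:loss}
f_t=\frac1{2k}\sum_j\bigl(Y_t\,b_j+u_jY_t(1-Y_t)\,g_j\bigr).
\end{equation}
Then $f_t\ge0$ and $\norm{f_t}\le1$. Moreover,
\[
\ip{f_t}o=\ip{f_t}{p_j}=Y_t,\qquad\ip{f_t}{q_j^\pm}=2Y_t\pm\theta u_jY_t(1-Y_t),\qquad\E\ip{f_t}{z_u}=\frac12-\frac\delta{12}.
\]
Within $\K_0$, only the points $q_j^\pm$ give information about $u$. We call a play of one of them \emph{informative}. From now on $u$ is uniform, $J=\lfloor4\delta T\rfloor$ and $N=\lfloor e^{k/576}\rfloor$.

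\begin{lemma}\label{lem:info}
Let $\mathcal E$ be the event that one of the first $N$ queries is revealing and is preceded by at most $J$ informative plays. For large $k$, $\Pr[\mathcal E]\le1/48$.
\end{lemma}
\begin{proof}
Run the learner on $(\K_0,\Or_0)$ with the same spanner and the losses \eqref{eq:loss}. Stop it just before its $(J+1)$-st informative play, if there is one. Until it is stopped, this run agrees with the true one up to and including the first revealing query. So $\mathcal E$ has the same probability in both runs.

Let $\mathbb P$ be the joint law of $u$, the learner's seed and the losses observed in the stopped run. Let $\mathbb P_0$ be the corresponding law when $u$ is still uniform, but \eqref{eq:loss} is generated with $0$ in place of every $u_j$. Under $\mathbb P_0$ the queries are independent of $u$. By Lemma~\ref{lem:instance}, $\mathbb P_0(\mathcal E)\le Ne^{-k/288}\le e^{-k/576}$.

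A play that is not informative has the same feedback distribution under both laws. For an informative play, half the feedback is uniform on $[0,1]$ under $\mathbb P_0$. Under $\mathbb P$, given $u$ and the past, it is $F(Y_t)$, where $F(y)=y\pm\frac\theta2y(1-y)$ is an increasing bijection of $[0,1]$. The Kullback--Leibler divergence of the latter distribution from the uniform one is
\[
-\int_0^1\log F'(y)\,dy=-\int_0^1\log\Bigl(1\pm\frac\theta2(1-2y)\Bigr)dy\le\frac{\theta^2}{12},
\]
because $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. By the chain rule,
\[
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\frac{J\theta^2}{12}\le\frac{\delta^3T}{12k^2\alpha^2\beta^2}=\frac k{96000}.
\]
Data processing gives $\mathbb P(\mathcal E)\log(1/\mathbb P_0(\mathcal E))\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\log2$. Hence $\mathbb P(\mathcal E)\le0.006+400/k$, which is at most $1/48$ for large $k$.
\end{proof}

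\begin{proof}[Proof of Theorem~\ref{thm:banditlb}]
Run the learner on $(\K_u,\Or_u)$ and compare it with $z_u\in\alpha\K_u$. By Lemma~\ref{lem:feasible} it plays in $\K_0$ until a revealing query is made, and in $\K_0\cup\{v_u\}$ afterwards. Every point of $\K_0$ has expected loss at least $1/2$, and the informative ones have expected loss at least $3/4$. The point $v_u$ has expected loss at least $1/2-\delta$.

Let $I$ be the number of informative plays, and let $\mathcal F$ be the event that some query is revealing. Since $Y_t$ is independent of $(u,x_t)$,
\[
\E\sum_t\ip{f_t}{x_t-z_u}\ge\frac{\delta T}{12}+\E\Bigl[\frac I4-\delta T\,\mathbf 1_{\mathcal F}\Bigr]\ge\frac{\delta T}{12}-\delta T\Pr[\mathcal F\text{ and }I\le J].
\]
The second inequality holds because $I>J$ implies $I/4>\delta T$.

If $\mathcal F$ occurs and $I\le J$, then either $\mathcal E$ occurs or the learner makes more than $N$ calls. For $c_0\le1/2000$ and large $d$, Markov's inequality bounds the probability of the latter by $1/48$. By Lemma~\ref{lem:info}, the expected $\alpha$-regret is therefore at least
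\[
\frac{\delta T}{24}=\frac{k(\alpha\beta T)^{2/3}}{480}\ge\frac{LRd\,(\alpha\beta T)^{2/3}}{5760}.
\]
This is an average over $u$ and $Y_1,\dots,Y_T$, so it holds for some fixed choice of them. We can take $c_0=1/5760$.
\end{proof}

\section{Conclusion and Open Problems}

As a function of the horizon, the total oracle complexity of online improper linear optimization is $\Theta(\log T)$, and this budget is compatible with optimal regret. With bandit feedback and polynomially many calls, the right regret exponent is $2/3$.

We leave two questions open. The first is the dependence on the dimension in Theorem~\ref{thm:main}: we do not know whether $O(d\log T)$ calls in total suffice. The second concerns bandits in a fixed dimension. Theorem~\ref{thm:banditlb} does not exclude $\widetilde O(\sqrt T)$ regret with $2^{O(d)}\operatorname{polylog}T$ calls.

\appendix
\section{Proofs of Lemmas~\ref{lem:1d} and~\ref{lem:cone}}\label{app}

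\begin{proof}[Proof of Lemma~\ref{lem:1d}]
By Lemma~\ref{lem:LV}, $\Pr[X\le\mu]\ge1/e$ and the density of $X$ is at most $1/\sigma$. This proves (a).

Integrating the tail bound gives $\E|X-\mu|^j\le e\,j!\,\sigma^j$ for all $j\ge1$. The case $j=4$ is the first claim of (b). For $\sigma\le1/8$,
\[
\E e^{X-\mu}\le1+\frac{\sigma^2}2+e\sum_{j\ge3}\sigma^j\le1+\Bigl(\frac12+\frac e7\Bigr)\sigma^2\le e^{\sigma^2}.
\]

For (c), the conditional density is at most $1/(p\sigma)$. Among densities with this bound, the second moment about a given point is smallest for the uniform density on the interval of length $p\sigma$ centered there. That second moment is $p^2\sigma^2/12$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
Suppose $\ip s{\xi_0}\le0$ for some nonzero $\xi_0\in C$. Translating a ball in $C$ along $\xi_0$ gives infinitely many disjoint balls in $C$, each contributing at least as much to the integral as the first. So $Z(C,s)=\infty$.

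Otherwise $P$ is a convex body, by compactness of the unit sphere. Let $\zeta$ be independent of $U$, with density $t^ne^{-t}/n!$ on $(0,\infty)$. The density of $\zeta U$ at $\xi\in C$ is
\[
\int_{\ip s\xi}^\infty\frac{t^ne^{-t}}{n!}\cdot\frac{dt}{t^n\,\vol(P)}=\frac{e^{-\ip s\xi}}{n!\,\vol(P)} .
\]
Hence $Z(C,s)=n!\,\vol(P)$, and $\xi$ has the law of $\zeta U$. We have $\E\zeta=\Var\zeta=n+1$ and $(n+1)^2\le\E\zeta^2=(n+1)(n+2)\le4n^2$. The three inequalities now follow from
\[
\E\ip a\xi^2=\E\zeta^2\,\E\ip aU^2,\qquad\Var\ip a\xi=\E\zeta^2\,\Var\ip aU+\frac{(\E\ip a\xi)^2}{n+1}.\qedhere
\]
\end{proof}

\end{document}
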